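# A nearly quadratic lower bound on the exact search for informational cores

Claude

*Autonomous unpublished manuscript*

## Abstract

A complex is a subsystem whose minimum information partition (MIP) loses more information than the MIP of every subsystem that properly contains it. Kitazono, Kanai and Oizumi showed that, when the loss is mutual information, Hierarchical Partitioning for Complex search (HPC) lists all complexes of an $N$-element system with $N-1$ MIP searches, or $O(N^4)$ entropy evaluations. Here we ask how far these counts can be reduced by an algorithm that knows a system only through the entropies of its subsets. We prove that every such algorithm, even a randomized one, needs $\Omega(N^2/\log N)$ evaluations in the worst case to decide whether the system has any complex other than itself. The bound holds for systems in which every MIP cuts off a single element. For that class $O(N^2)$ evaluations suffice, so the exponent is optimal there. We also show that $\Omega(N/\log N)$ rounds are necessary when polynomially many evaluations are allowed per round. A deterministic algorithm that uses only MIP searches, with ties broken arbitrarily, needs all $N-1$ of them. The hard systems for the entropy bounds can be built from fair coins or from Gaussian vectors. Their elements have exponentially large dimension and entropy, and the bounds do not cover scalar Gaussian systems or approximate search.

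## Author summary

HPC finds the informational cores of a network by repeatedly cutting it at its weakest point. Successive cuts are made on subsystems that may differ by only one element, so it is natural to hope that most of the work can be reused. We construct systems in which very little can be reused. Their core is covered by many thin layers, and each layer must be located by a new search through a fixed fraction of the network. As a result, no general exact method based on evaluating entropies can have a cost close to linear in the number of elements.

## 1 Introduction

Complexes were introduced in integrated information theory to describe the most strongly unified parts of a system [1]. Their definition compares exponentially many subsets, each of which has exponentially many partitions. Kitazono, Kanai and Oizumi [2] showed that for mutual information the problem is nevertheless solvable in polynomial time. Their algorithm, HPC, splits the system at its MIP and recurses on the two parts. It makes $N-1$ MIP searches, each of which takes $O(N^3)$ entropy evaluations with Queyranne's algorithm [3, 4].

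A MIP search is an instance of symmetric submodular minimization, so progress on that problem improves HPC. The randomized reduction of Chekuri and Quanrud [5], combined with Jiang's exponential-time algorithm [6], finds a MIP with $N^2\operatorname{polylog}N$ evaluations. This gives $N^3\operatorname{polylog}N$ evaluations for all complexes.

Much less is known about the limits of such improvements. The best published lower bound for symmetric submodular minimization is $2N-2$ evaluations, for deterministic algorithms [7, 8]; see [9] for a recent account. For general submodular minimization, Chakrabarty, Graur, Jiang and Sidford [10] proved a deterministic bound of $\Omega(N\log N)$. Graur, Pollner, Ramaswamy and Weinberg [7] proved a bound of $\binom N2$ for minimization over nonempty proper subsets, but their functions are asymmetric and so are not information losses of partitions. To our knowledge, no superlinear lower bound has been published for complex search.

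In this paper, we prove that exact complex search needs $\Omega(N^2/\log N)$ entropy evaluations in the worst case, even with randomization and unlimited computation (Theorem 9). In our examples there are at most two complexes, and the MIP of any given subsystem can be found with $N+1$ evaluations. The cost therefore comes from the succession of MIP searches, which is the structure that HPC introduced. The examples have elements of exponentially large dimension and entropy.

The construction uses several earlier ideas. Functions that depend on the largest member of a hidden chain contained in the query appear in [7], as does the use of weights on large sets to cancel a perturbation. Hidden layers were used to bound parallel rounds in [10, 11], and random layers of logarithmic size come from [10]. The layered functions in [7, 10] can be minimized with a nearly linear number of evaluations, as their authors point out. Our main addition is a way to make every layer cost $\Omega(N)$ evaluations. It combines Gaussian elimination with the fact that wide uniform noise hides a small shift, which is known in cryptography as smudging [12].

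Section 2.1 describes the construction informally, and Section 2.2 fixes the definitions. Section 2.3 shows how to turn suitable set functions into probabilistic systems. Section 2.4 defines the hard systems and determines their complexes. Section 2.5 bounds the cost of finding one layer. We derive the lower bounds in Section 3 and discuss their scope in Section 4.

## 2 Methods

### 2.1 Outline of the construction

Four ideas underlie the construction.

**Margins** In our systems, the cheapest way to cut a subsystem is always to detach one element. Roughly speaking, the margin of an element is the amount by which the cost of detaching it exceeds a fixed threshold. Elements of margin zero can be removed, and removing them lowers the margins of others. A core remains if this process stops early.

**Blocks** The removable elements come in hidden blocks of logarithmic size. The margins in a block fall to zero only when all earlier blocks have been removed completely.

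**Cutoff** An algorithm could try to look ahead by removing most of the system. We arrange that the entropy after more than about $N/20$ removals says nothing about the blocks. A smaller set chosen blindly is unlikely to contain a whole block.

**Masking** One evaluation returns the sum of the margins of many elements, which might allow a binary search for the zeros. We give the nonzero margins random values on widely separated scales. The largest unknown term of a sum then hides all the others, so one evaluation rules out essentially one element. New random values are used after each block.

### 2.2 Complexes and query algorithms

A system is a family of random variables $(x_v)_{v\in V}$, where $V=\{1,\ldots,N\}$. We write $H(S)$ for the entropy of $(x_v)_{v\in S}$, using differential entropy for Gaussian systems. Logarithms have base 2. We abbreviate $S\cup\{v\}$ and $S\setminus\{v\}$ to $S+v$ and $S-v$. For disjoint sets $A$ and $B$,

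$$I(A;B)=H(A)+H(B)-H(A\cup B).$$

A MIP of $S$ is a division of $S$ into two nonempty parts that minimizes their mutual information. The minimum is denoted by $I_S^{\rm MIP}$, and is taken to be zero when $|S|\le1$.

**Definition 1** (Complex and main complex [1, 2]). *A set $S$ is a complex if $I_S^{\rm MIP}>0$ and $I_S^{\rm MIP}>I_T^{\rm MIP}$ whenever $S\subsetneq T\subseteq V$. It is a main complex if, in addition, $I_S^{\rm MIP}\ge I_T^{\rm MIP}$ whenever $T\subseteq S$.*

An *entropy query* names a set $S$ and receives the exact value $H(S)$. A *MIP query* names a set $S$ with $|S|\ge2$ and receives one of its MIPs together with $I_S^{\rm MIP}$. If there are several MIPs, any of them may be returned.

An algorithm knows $N$ and obtains everything else through queries. It may be adaptive and randomized, and it may do any measurable computation on the answers. We count only queries. An evaluation of $I(A;B)$ takes three entropy queries, so our bounds also apply to evaluations of mutual information, up to a factor of three.

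We use the following result of Kitazono et al. [2, Theorem 8 and Algorithm 1]. Suppose that $V$ is split at a MIP and the parts are split recursively in the same way. Then every complex is among the $N-1$ sets that are split, and the complexes can be selected using only the values $I^{\rm MIP}$ of these sets.

**Definition 2** (Peelable system). *A system is peelable if every subset with at least two elements has a MIP in which one part is a single element.*

On a peelable system, HPC reduces to repeated removal of the most weakly attached element, as in the smallest-last ordering of a graph [13].

**Proposition 3.** *All complexes of a peelable system can be found deterministically with at most $N(N+3)/2$ entropy queries.*

*Proof.* Query $V$ and the $N$ singletons. For the current set $S$, starting with $S=V$, query $S-v$ for every $v\in S$ and remove an element that minimizes $I(\{v\};S-v)$. This is a run of HPC. It uses at most $1+N+\sum_{s=2}^Ns=N(N+3)/2$ queries. □

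### 2.3 Systems of shared sources

In this subsection, we give a condition under which a set function can be turned into an entropy function.

By Möbius inversion, every $h:2^V\to\mathbb R$ with $h(\emptyset)=0$ has a unique representation

$$h(S)=\sum_{E:\,E\cap S\ne\emptyset}w_E,\qquad w_E=\sum_{R\subseteq E}(-1)^{|E\setminus R|}\bigl(h(V)-h(V\setminus R)\bigr),\tag{1}$$

where $E$ ranges over the nonempty subsets of $V$. We call the numbers $w_E$ the *weights* of $h$. When they are nonnegative, $w_E$ can be viewed as the entropy of an independent source shared by the elements of $E$. For disjoint $A$ and $B$,

$$h(A)+h(B)-h(A\cup B)=\sum_{E\text{ meets both }A\text{ and }B}w_E.\tag{2}$$

**Lemma 4.** *Suppose that all weights of $h$ are at least 1.*

*(a) There is a system with $H(S)=\lfloor2^{N+2}h(S)\rfloor$ for all $S$, in which every element is a list of coins from a common finite pool of independent fair coins.*

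*(b) There is a nondegenerate jointly Gaussian system with $H(S)=N4^Nh(S)$ for all $S$, in which every element is a vector of dimension $2^{N-1}$.*

*Proof.* (a) By Eq (1), the weights $w'_E$ of $\lfloor2^{N+2}h\rfloor$ are integers and satisfy $|w'_E-2^{N+2}w_E|\le2^N$. Hence they are positive. For each $E$, take $w'_E$ new coins and give a copy of them to every element of $E$.

(b) Let $t=(t_E)$ have nonnegative entries, and let all $Z_E$ and $Z_{E,v}$ be independent standard normal variables. Set

$$x_v=\Bigl((2\pi e)^{-1/2}\bigl(2^{t_E}Z_E+Z_{E,v}\bigr)\Bigr)_{E\ni v}.$$

The entropy function of this system is

$$H_t(S)=\sum_E\tfrac12\log\bigl(1+|E\cap S|\,4^{t_E}\bigr)=\sum_{E:\,E\cap S\ne\emptyset}t_E+r_t(S),$$

where

$$r_t(S)=\sum_{E:\,E\cap S\ne\emptyset}\tfrac12\log\bigl(|E\cap S|+4^{-t_E}\bigr)\in[0,N2^N].$$

Let $\varphi(t)$ be the vector of weights of $r_t$. It is continuous in $t$, and by Eq (1) its entries have absolute value at most $C=N4^N$.

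The box $\prod_E[Cw_E-C,\,Cw_E+C]$ lies in the nonnegative orthant, and the map $t\mapsto Cw-\varphi(t)$ sends it into itself. Brouwer's fixed-point theorem gives a point with $t+\varphi(t)=Cw$. At that point $H_t$ and $Ch$ have the same weights, so they are equal. □

### 2.4 A system with a hidden core

#### 2.4.1 Definition of the system

Fix an integer $k\ge1$. Only Theorem 11 needs $k>1$. We assume throughout that $N$ is sufficiently large in terms of $k$, and we put

$$b=2\lceil k\log N\rceil,\qquad L=\Bigl\lfloor\frac N{20b}\Bigr\rfloor,\qquad\theta=bL+1.$$

These are the block size, the number of blocks and the cutoff. They satisfy $b\le N/100$ and $\theta\le N/19$. We also use three scales,

$$\Lambda=4N^3\,N!,\qquad D=2^{L+1}\Lambda^N,\qquad M=200\cdot2^NND.$$

We make the following independent random choices:

1. a uniformly random sequence of disjoint blocks $B_1,\ldots,B_L\subseteq V$, each of size $b$;
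2. numbers $\xi_{i,v}$, uniform on $[1,2]$, for $0\le i<L$ and $v\in V$;
3. a uniform bit $\beta\in\{0,1\}$.

Let $P_0=\emptyset$ and $P_i=B_1\cup\cdots\cup B_i$. The potential core is $K=V\setminus P_L$.

For $0\le i<L$, the margins are

$$d_i(v)=\begin{cases}0,&v\in P_{i+1},\\2^{L-i}\Lambda^v\xi_{i,v},&v\notin P_{i+1}.\end{cases}$$

The final margins are $d_L(v)=0$ for $v\in P_L$ and $d_L(v)=\beta\Lambda$ for $v\in K$. The factor $2^{L-i}$ ensures that

$$D\ge d_0(v)\ge d_1(v)\ge\cdots\ge d_L(v)\ge0.\tag{3}$$

For a set $R$ of removed elements, define its *level* as $\ell(R)=\max\{i:P_i\subseteq R\}$, and let

$$G(R)=\begin{cases}\sum_{v\in R}\bigl(D-d_{\ell(R)}(v)\bigr),&|R|\le\theta,\\0,&|R|>\theta.\end{cases}$$

Let $h_0$ be the function whose weights are $u_E=1$ for $|E|\le\theta$ and $u_E=M+1$ for $|E|>\theta$. It does not depend on the random choices. Our set function is

$$h(S)=h_0(S)-G(V\setminus S).\tag{4}$$

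Note that $h(\emptyset)=0$. Moreover, $h(\{v\})=h_0(\{v\})$ is the same for every $v$. We write this value as $\tau+D$, which defines the threshold $\tau$.

#### 2.4.2 Auxiliary results

We first compute the MIP values of $h$. In the next proposition, $I$ and $I^{\rm MIP}$ are formed with $h$ in place of $H$.

**Proposition 5.** *The following hold for every outcome of the random choices.*

*(a) All weights of $h$ are at least 1.*

*(b) For any subset of $V$, a partition with at least two elements in each part loses at least 1 more than any partition that cuts off a single element.*

*(c) We have $I_V^{\rm MIP}=\tau-1\ge1$. If $\beta=1$, then $I_K^{\rm MIP}\ge\tau$. Every other set $S$ with $|S|\ge2$, including $K$ when $\beta=0$, has $I_S^{\rm MIP}\le\tau-2$.*

*Proof.* (a) Since $G(\emptyset)=0$, Eqs (1) and (4) give

$$w_E=u_E+\mu_E,\qquad\mu_E=\sum_{R\subseteq E}(-1)^{|E\setminus R|}G(R).$$

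As $0\le G\le ND$, we have $|\mu_E|\le M/200$.

For $|R|\le\theta$, telescoping gives

$$G(R)=\sum_v\bigl(D-d_0(v)\bigr)\mathbf 1[v\in R]+\sum_{i=1}^L\sum_{v\notin P_i}\bigl(d_{i-1}(v)-d_i(v)\bigr)\mathbf 1[P_i+v\subseteq R].$$

Here we used $d_{i-1}(v)=d_i(v)=0$ for $v\in P_i$. By Eq (3), the right side is a nonnegative combination of functions of the form $\mathbf 1[F\subseteq R]$. If $|E|\le\theta$, the identity holds on all subsets of $E$, so $\mu_E$ is the coefficient of $\mathbf 1[E\subseteq R]$ and is nonnegative. Therefore

$$1\le w_E\le0.01M\quad(|E|\le\theta),\qquad0.99M\le w_E\le1.01M\quad(|E|>\theta).\tag{5}$$

(b) By Eqs (2) and (5), cutting off one element loses at most $1.01M\,2^{N-1}=0.505M2^N$.

Now let $A$ and $B$ be disjoint, with $|A|,|B|\ge2$. The number of sets that meet both is

$$2^N\bigl(1-2^{-|A|}\bigr)\bigl(1-2^{-|B|}\bigr)\ge\tfrac9{16}2^N.$$

For large $N$, at most $0.01\cdot2^N$ sets have size at most $\theta\le N/19$. Hence $I(A;B)\ge0.99\,(9/16-0.01)M2^N>0.54M2^N$.

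(c) By (b), we need only consider cutting off one element $v$ from $S$. Put $R=V\setminus S$. We have

$$I(\{v\};S-v)=\tau+D-\bigl(h(S)-h(S-v)\bigr),\qquad h(S)-h(S-v)=\sum_{E:\,v\in E\subseteq R+v}w_E.$$

If $|R|\ge\theta$, the last sum includes $w_{R+v}\ge0.99M$. Thus $I_S^{\rm MIP}\le\tau+D-0.99M\le\tau-2$.

If $|R|<\theta$, Eq (4) gives $h(S)-h(S-v)=2^{|R|}+G(R+v)-G(R)$. Since $\ell(R+v)\ge\ell(R)$, Eq (3) gives $G(R+v)-G(R)\ge D-d_{\ell(R)}(v)$. Therefore

$$I(\{v\};S-v)\le\tau-2^{|R|}+d_{\ell(R)}(v),\tag{6}$$

with equality if $\ell(R+v)=\ell(R)$. There are three cases.

- Suppose $R=\emptyset$. Equality holds in Eq (6), because $b\ge2$. The smallest margin is zero, so $I_V^{\rm MIP}=\tau-1$. This is at least $w_V\ge1$ by Eq (2).
- Suppose $R=P_L$. Equality holds again, so $I_K^{\rm MIP}=\tau-2^{bL}+\beta\Lambda$. The claims about $K$ follow from $2\le2^{bL}\le\Lambda$.
- Otherwise $1\le|R|\le|P_L|$ and $R\ne P_L$, so $i=\ell(R)<L$. Choose $v\in P_{i+1}\setminus R$. Then $d_i(v)=0$, and Eq (6) gives $I_S^{\rm MIP}\le\tau-2$. □

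By (a), Lemma 4 applies to $h$. We call the two resulting systems the *coin system* and the *Gaussian system*.

**Lemma 6.** *Both systems are peelable. If $\beta=0$, their only complex is $V$, and it is a main complex. If $\beta=1$, their complexes are $V$ and $K$, and only $K$ is a main complex. The entropies of the coin system are integers with $O(N^2\log N)$ binary digits.*

*Proof.* For $h$ itself, peelability and the statements about complexes follow from Proposition 5(b) and (c). Scaling does not affect them.

In the coin system, rounding changes each mutual information by less than 2, while scaling has enlarged each gap in Proposition 5 to at least $2^{N+2}$. All the relevant comparisons are therefore preserved.

Finally, $h\le1.01M2^N$ and $\log M=O(N\log\Lambda)=O(N^2\log N)$. □

### 2.5 Searching for one block

In this subsection, we show that covering one block takes linearly many queries, although every answer is an exact real number. Put $q=\lfloor N/100\rfloor$.

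**Lemma 7** (Masking). *Let $U\subseteq V$ have $|U|\ge0.95N$, and let $\alpha>0$. Choose a uniformly random $b$-element set $B\subseteq U$ and independent numbers $\xi_v$, uniform on $[1,2]$. Set $d(v)=0$ for $v\in B$ and $d(v)=\alpha\Lambda^v\xi_v$ for $v\in U\setminus B$.*

*Suppose that a deterministic procedure adaptively chooses at most $q$ sets $Q\subseteq U$, each of size at most $\theta$, and receives $\sum_{v\in Q}d(v)$ for each. Then the probability that one of these sets contains $B$ is at most $2N^{-2}$.*

*Proof.* We introduce an observer who is told enough to reconstruct all the answers. We then determine the law of $B$ given the observer's information.

*The observer.* The observer keeps a set $T\subseteq U$ of examined elements and a subspace $W\subseteq\mathbb R^U$, with the following properties:

- $W$ is spanned by vectors with entries in $\{0,1\}$;
- restriction to the coordinates in $T$ is a bijection from $W$ to $\mathbb R^T$;
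- the observer knows $B\cap T$, and knows $\langle z,d\rangle$ for every $z\in W$.

Initially $T=\emptyset$ and $W=\{0\}$.

When the procedure chooses $Q$, let $c$ be the unique vector in $\mathbf 1_Q+W$ that vanishes on $T$. If $c=0$, the answer is already known. Otherwise, let $p$ be the largest index with $c_p\ne0$. The observer examines $p$ and is told whether $p\in B$.

- If $p\in B$, we call this a *hit*. The observer adds $p$ to $T$, adds $\mathbf 1_{\{p\}}$ to $W$, and repeats the step with the same $Q$.
- If $p\notin B$, we call this a *miss*. The observer is also told $\eta=\langle c,d\rangle/c_p$, adds $p$ to $T$, and adds $\mathbf 1_Q$ to $W$. The answer for $Q$ is now known.

In both cases, the new space is spanned by the old one and a vector that vanishes on the old $T$ but not at $p$. The three properties are therefore preserved. There are at most $q$ misses and $b$ hits, so at all times

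$$|T|\le q+b\le N/50,\qquad|U\setminus T|\ge0.93N.\tag{7}$$

*The leading term dominates.* Form a matrix whose rows are a $0/1$ basis of $W$, followed by $\mathbf 1_Q$. For $v\in U\setminus T$, let $\Delta_v$ be its minor on the columns in $T$, followed by column $v$. Replacing the last row by $c$ does not change these minors. Thus $\Delta_v=c_v\Delta$, where $\Delta\ne0$ is the determinant of the basis restricted to $T$, taken to be 1 if $T$ is empty.

The number $\Delta_p$ is a nonzero integer, and $|\Delta_v|\le N!$. Hence $|c_v/c_p|\le N!$. At a miss we therefore have

$$\eta=\alpha\Lambda^p\xi_p+s,\qquad s=\sum_{v\in U\setminus T,\ v<p}\frac{c_v}{c_p}\,d(v),\qquad|s|\le4\,N!\,\alpha\Lambda^{p-1}=N^{-3}\alpha\Lambda^p.\tag{8}$$

Call the miss *regular* if $\eta$ lies in the interval

$$J_p=\bigl[(1+N^{-3})\alpha\Lambda^p,\ (2-N^{-3})\alpha\Lambda^p\bigr].$$

We stop the observer at the first irregular miss.

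*The conditional law.* We claim that the following holds until the observer is stopped.

> Given everything the observer has been told, $B\setminus T$ is a uniformly random subset of $U\setminus T$ of size $b-|B\cap T|$. The numbers $\xi_v$ with $v\in U\setminus T$ are independent, uniform on $[1,2]$, and independent of $B$.

This is true initially. At each step, the observer's information determines $Q$, $c$ and $p$. Learning whether $p\in B$ leaves the rest of $B$ uniform and does not affect the numbers $\xi_v$. So a hit preserves the claim.

At a miss, condition further on $B$ and on all $\xi_v$ with $v\in U\setminus(T+p)$. This fixes $s$. By Eq (8), $\eta$ is then uniform on an interval of length $\alpha\Lambda^p$ that contains $J_p$. Its density on $J_p$ is $1/(\alpha\Lambda^p)$, whatever values were fixed. By Bayes' rule, observing a value in $J_p$ does not change the joint law of $B$ and those $\xi_v$. This proves the claim. It also shows that a miss is irregular with conditional probability $2N^{-3}$.

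*The probability of covering $B$.* If a chosen set contains $B$, then one of the following three events occurs.

1. The observer is stopped. This has probability at most $2qN^{-3}$.

2. At least $b/2$ hits occur before any stop. By the claim and Eq (7), each examination is a hit with conditional probability at most $b/(0.93N)$. A union bound over the positions of $b/2$ hits gives probability at most
$$\binom{q+b}{b/2}\Bigl(\frac b{0.93N}\Bigr)^{b/2}\le\Bigl(\frac{2e(q+b)}{0.93N}\Bigr)^{b/2}\le2^{-b}.$$

3. A set containing $B$ is chosen before any stop and while there have been fewer than $b/2$ hits. At such a moment, more than $b/2$ elements of $B$ are placed uniformly in $U\setminus T$. The chosen set contains all of them with conditional probability at most $(\theta/(0.93N))^{b/2}\le4^{-b}$. This event therefore has probability at most $q4^{-b}$.

Since $2^{-b}\le N^{-2}$ and $q\le N/100$, the three bounds add up to at most $2N^{-2}$. □

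## 3 Results

We begin with an elementary example that settles the number of MIP queries when no other access is allowed. We then prove the main bound for entropy queries, and extend it to mixed queries and parallel rounds.

### 3.1 A simple example

Let $x_v$ consist of the first $\kappa_v\ge1$ coins of one common sequence of fair coins. Then $H(S)=\max_{v\in S}\kappa_v$ for nonempty $S$, and $I(A;B)=\min\{H(A),H(B)\}$. For $|S|\ge2$, cutting off an element with the least $\kappa_v$ is a MIP, and $I_S^{\rm MIP}=\min_{v\in S}\kappa_v$. The complexes are the sets $\{v:\kappa_v\ge j\}$ that have at least two elements.

**Proposition 8.** *Let $N\ge3$. A deterministic algorithm that lists all complexes using only MIP queries, with ties broken arbitrarily, needs $N-1$ queries in the worst case. HPC is therefore optimal in this model.*

*Proof.* An adversary keeps a list of marked elements $v_1,v_2,\ldots$, with $\kappa_{v_j}=j$. If a query contains no marked element, the adversary first marks one of its elements. It then cuts off the earliest marked element $v_j$ in the query and reports the value $j$.

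After at most $N-2$ queries, $t\le N-2$ elements are marked. We may assume $t\ge1$, by marking one element if necessary. The set $Y$ of unmarked elements has size at least two. All answers are valid if $\kappa_v=t+1$ on $Y$, and they are also valid if $\kappa_v=t$ on $Y$. The set $Y$ is a complex in the first case and not in the second. □

These systems are determined by the $N$ entropies of single elements. The need for many MIP searches thus does not by itself imply a need for many entropy queries.

### 3.2 Number of entropy queries

We now show that the costs of the $L$ blocks add up.

**Theorem 9.** *Let $N$ be sufficiently large. Suppose that a randomized algorithm makes at most*

$$\frac{N^2}{5000\log N}$$

*entropy queries and then states whether $V$ is the only complex. On the random coin system with $k=1$, it is correct with probability at most $1/2+1/N$. The same holds for the random Gaussian system, whose elements are vectors of dimension $2^{N-1}$.*

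*Proof.* By fixing its random choices, we may assume that the algorithm is deterministic. In either system, $H(S)$ is a fixed function of $h(S)$. By Eq (4), we may therefore assume that the algorithm names a set $R=V\setminus S$ and receives $G(R)$.

Call a query *informative* if $|R|\le\theta$. Every other query has answer zero. Since $Lq=(1-o(1))N^2/(4000\log N)$, the algorithm makes at most $Lq$ queries.

Put $t_0=1$. For $1\le i\le L$, let $t_i$ be the index of the first informative query of level at least $i$, or $\infty$ if there is none. We show that, for either value of $\beta$ and every $0\le i<L$,

$$\Pr\bigl[t_i<\infty\text{ and }t_{i+1}<t_i+q\bigr]\le2N^{-2}.\tag{9}$$

Condition on $B_1,\ldots,B_i$ and on all $\xi_{j,v}$ with $j<i$. These data determine $d_0,\ldots,d_{i-1}$. They also determine whether a query has level at least $i$, and the answer to every query that is uninformative or has lower level. Hence they determine $t_i$ and the run up to the choice of query $t_i$.

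Under this conditioning, $B_{i+1}$ and the restriction of $d_i$ to $U=V\setminus P_i$ have the law in Lemma 7, with $\alpha=2^{L-i}$. Also, $|U|\ge N-bL\ge0.95N$.

Suppose $t_i<\infty$. We build a procedure for Lemma 7 by simulating queries $t_i,\ldots,t_i+q-1$. For an informative query $R\supseteq P_i$, the procedure submits $Q=R\setminus P_i$ and returns

$$D|R|-\sum_{v\in Q}d_i(v)$$

to the algorithm. It answers all other queries from the conditioned data. It stops if the algorithm stops or has no next step.

The returned value equals $G(R)$ unless $Q\supseteq B_{i+1}$. Thus the simulation agrees with the true run up to and including the choice of query $t_{i+1}$. If $t_{i+1}<t_i+q$, the procedure submits a set that contains $B_{i+1}$. Lemma 7 now gives Eq (9).

With probability at least $1-2LN^{-2}\ge1-1/N$, none of the $L$ events in Eq (9) occurs. In that case $t_L\ge1+Lq$, so the algorithm makes no informative query of level $L$. These are the only queries whose answers depend on $\beta$.

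Consequently, with probability at least $1-1/N$ over the blocks and the numbers $\xi_{i,v}$, the runs for $\beta=0$ and $\beta=1$ coincide. By Lemma 6, the correct outputs for these two values differ. □

Each of the following determines $\beta$, and so is subject to the same bound:

- the list of all complexes;
- any one main complex;
- the exact value of $\max_SI_S^{\rm MIP}$.

The bound also holds, with a smaller constant, for the expected number of queries of an algorithm that is correct with probability $2/3$. Indeed, stopping such an algorithm at ten times its expected cost leaves a success probability of at least $2/3-1/10$.

Together with Proposition 3, Theorem 9 places the randomized query complexity of complex search on peelable systems between $\Omega(N^2/\log N)$ and $O(N^2)$.

### 3.3 MIP queries and parallel rounds

In the hard systems, the entropies of single elements are known in advance. Since the systems are peelable, a MIP query on $S$ can be answered from $H(S)$ and the values $H(S-v)$, with ties broken by index. These are at most $N+1$ entropy queries, and they can be made simultaneously. Theorem 9 therefore gives a tradeoff between the two kinds of query.

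**Corollary 10.** *Let $N$ be sufficiently large. Suppose that an algorithm uses at most $x$ entropy queries and at most $y$ MIP queries, and that on every peelable system it decides whether $V$ is the only complex with success probability at least $2/3$. Then*

$$x+(N+1)y>\frac{N^2}{5000\log N}.$$

Thus $o(N^2/\log N)$ additional entropy queries cannot bring the number of MIP searches in HPC below the order $N/\log N$.

The construction also limits parallel algorithms. The proof applies the layer-by-layer argument of [10] to our systems.

**Theorem 11.** *Fix an integer $k\ge1$, and let $N$ be sufficiently large. Suppose that a randomized algorithm uses at most $N/(50k\log N)$ rounds, with at most $N^k$ simultaneous entropy queries in each. On the random coin system or the random Gaussian system with parameter $k$, it correctly decides whether $V$ is the only complex with probability at most $1/2+1/N$.*

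*Proof.* Fix the algorithm's random choices. For large $N$, it uses at most $L$ rounds. Put $r_0=1$, and for $1\le i\le L$ let $r_i$ be the first round that contains an informative query of level at least $i$.

Let $0\le i<L$. As in Theorem 9, the blocks $B_1,\ldots,B_i$ and the numbers $\xi_{j,v}$ with $j<i$ determine $r_i$ and all the queries of that round. Given these data, $B_{i+1}$ is uniform in $V\setminus P_i$. The probability that an informative query of round $r_i$ contains it is at most

$$N^k\Bigl(\frac\theta{0.95N}\Bigr)^b\le N^k16^{-b}\le N^{-2}.$$

So, with probability at least $1-1/N$, we have $r_{i+1}>r_i$ whenever $r_i$ is finite. Level $L$ is then not reached within $L$ rounds, and the output does not depend on $\beta$. □

By the simulation above, with $k+2$ in place of $k$, the bound of $\Omega(N/\log N)$ rounds also holds when each round may contain $N^k$ MIP queries. HPC uses at most $N-1$ such rounds.

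## 4 Discussion

We have shown that exact complex search from entropy evaluations has a nearly quadratic worst-case cost. The obstruction is present even when each MIP is easy to find. On peelable systems, HPC with a scan over single elements is within a logarithmic factor of optimal, both in evaluations and in rounds of polynomially many evaluations. Because entropy is submodular, the lower bounds also apply to the general submodular framework of [2, Section 2.6].

The results have three limitations.

First, they concern algorithms that evaluate entropies or MIPs. An algorithm that receives the parameters of a model may learn more from them. In particular, the experiments in [2] use scalar Gaussian variables with a known covariance matrix. Our Gaussian examples have high-dimensional elements and give no bound for that setting.

Second, the masking argument uses entropies of exponential size, and the gaps between the relevant MIP values are exponentially small in relative terms. The lower bounds of [10] also use an exponential range. Theorem 9 holds for integer entropies with polynomially many digits, but it does not exclude faster algorithms for polynomially bounded integer entropies or for approximate complexes.

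Third, the exponent 2 is shown to be optimal only for peelable systems. We do not prove a matching upper bound for general systems. For peelable systems a factor of $\log N$ remains. It arises because a block must have logarithmic size if it is not to be covered by chance within a linear number of queries. We do not know whether this factor can be removed from the lower bound or saved by an algorithm.
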